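# Sharp Jackson Constants for Trainable Logmoid Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a network of given width depends on how many of its parameters do useful work. We prove that, for one hidden layer with the Logmoid activation $x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, asymptotically all of its effective parameters do. With $N$ neurons and any fixed $\alpha>0$, every $f\in C[-1,1]$ can be approximated within $(1+o(1))\,\omega(f,2/(3N))$. If each neuron learns its own $\alpha$, then $3N$ becomes $4N$. On every class $W^rH^\omega$ with concave $\omega$, we determine the asymptotically exact error of networks whose parameters depend continuously on the target. For Hölder smoothness $s$, it beats the Kolmogorov $N$-width, and hence every fixed hidden layer, by the factor $3^s$ or $4^s$. We also interpolate $2n+1$ equispaced samples, with a Jackson estimate of any prescribed order, using $(1+\epsilon)(2n+1)/3$ or $(1+\epsilon)(2n+1)/4$ neurons. These counts are asymptotically minimal, with no continuity assumption.

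## 1 Introduction

A quantitative approximation theorem tells how many neurons suffice for a given accuracy. The paper that introduced the Logmoid Activation Unit, or LAU (Anonymous), gives such a theorem for Logmoid-1, the case $\alpha=\beta=1$. A kernel $\Phi$ is spliced together from pieces of a second difference of the activation. Theorem 1 of that paper states that, for $f\in C[-1,1]$ and $0<a\le1$,

$$\Big|f(x)-\sum_{k=-n}^nf(k/n)\Phi(nx-k)\Big|\le\omega(f,n^{-a})+\Big(8e^{-n^{1-a}/2}+\frac4e\Big)\|f\|.\tag{1}$$

Here $\omega(f,\cdot)$ is the modulus of continuity and $\|\cdot\|$ is the uniform norm. The right side of (1) does not tend to zero.

Better estimates are known for other smooth activations. Several constructions fix the hidden layer and reach the order of the Kolmogorov width, the smallest worst-case error of any $N$-dimensional linear space. No fixed hidden layer can go below that width.

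A Logmoid neuron, however, has three trainable numbers, and four if $\alpha$ is learned. We show that each of them is worth a full linear dimension. Our contributions are the following.

1. We replace (1) by the bound $(1+\epsilon)\,\omega(f,1/(3n))$, for large $n$ and a network of $2n+1$ Logmoid-1 neurons.
2. We find the asymptotically exact Jackson constant of continuous Logmoid and LAU operators for every order of smoothness. The parameters are polynomially bounded.
3. We construct interpolation operators on the nodes of (1) that use one neuron per three or four samples, which is best possible.

Section 2 reviews earlier work, and Section 3 describes the networks. Section 4 states the results, Section 5 compares fixed and learnable units, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 Related works

### 2.1 Fixed hidden layers

Operators of the form (1) go back to Cardaliaguet & Euvrard (1992). Jackson estimates for sigmoidal versions were proved by Anastassiou (2011) and Costarelli & Spigler (2013). Mhaskar (1996) obtained the optimal order for every smoothness. Li et al. (2026), Fu & Wang (2026) and Bi & Deng (2026) obtain optimal Sobolev orders with better behaved parameters, and Deng et al. (2026) use quasi-interpolation to reach machine precision. In all these constructions only the output weights depend on the target.

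We use one device from this literature: periodizing the activation and dividing by its Fourier coefficients, as in Mhaskar & Micchelli (1995).

### 2.2 Exact constants and continuous methods

Korneichuk (1971; 1991), extending work of Favard, Akhiezer and Krein, found the exact error of trigonometric approximation on $W^rH^\omega$. DeVore et al. (1989) used the Borsuk–Ulam theorem to bound from below the error of any method with continuously chosen parameters. Our lower bound combines their argument with Korneichuk's extremal functions. The new part is the matching network construction.

Without continuity, deep networks can converge faster (Yarotsky, 2018). For shallow logistic networks the possible gain is at most logarithmic (Maiorov & Meir, 2000; Goebbels, 2018).

### 2.3 Trainable hidden layers

Sontag (1992) showed that sigmoids double the interpolation power of threshold units. Madden & Thrampoulidis (2024) bound interpolation capacity through the rank of the Jacobian, within a factor of about two of the parameter count. These results concern the values at the data points only.

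Rescaling a network near parameters with zero output is the "lazy" regime of Chizat et al. (2019), and we work in that regime. Zero output is usually arranged by duplicating every neuron with the opposite sign, which wastes half of the parameters. Our main step is to find a Logmoid network whose output vanishes on a whole frequency band while its Jacobian has almost full rank.

## 3 The Logmoid family and its networks

Let $\sigma(x)=1/(1+e^{-x})$. For $\alpha>0$ put

$$\ell_\eta(x)=x\ln(1+\alpha\sigma(x)),\qquad \eta=\tfrac12\ln(1+\alpha).$$

For $\beta\ne0$ the LAU equals $\beta^{-1}\ell_\eta(\beta x)$, so $\beta$ is absorbed by the weights. We therefore consider

$$g(x)=\sum_{j=1}^Nc_j\,\ell_{\eta_j}(a_jx+b_j),\qquad a_j,b_j,c_j\in\mathbb R.$$

The network has **type 3** if all $\eta_j$ equal one prescribed number. Logmoid-1 is the case $\eta=\frac12\ln2$. It has **type 4** if the $\eta_j>0$ are free. A network of type $p$ thus has $pN$ parameters. For type 3, all constants may depend on the prescribed $\eta$.

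In place of the kernel $\Phi$ we use $\psi_\eta(v)=\ell_\eta''(v-\eta)$. Our Fourier transform is $\widehat\psi(\tau)=\int\psi(v)e^{-i\tau v}dv$.

**Proposition 1.** *The following hold uniformly for $\eta$ in compact subsets of $(0,\infty)$.*

1. $|\psi_\eta(v)|\le Ce^{-|v|/2}$.
2. $\widehat\psi_\eta=RZ_\eta$, *where*
$$R(\tau)=\frac{2\pi\tau}{\sinh\pi\tau},\qquad Z_\eta(\tau)=\gamma(\tau)\sin\eta\tau-\eta e^{i\eta\tau},\qquad\gamma(\tau)=\frac1\tau+\pi\coth\pi\tau.$$
3. $0<c\le|Z_\eta(\tau)|\le C$ *for all real $\tau$.*
4. $|\partial_\tau^j\partial_\eta^k\widehat\psi_\eta(\tau)|\le C(1+|\tau|)^kR(\tau)$ *for $j+k\le2$.*

Note that $R(\tau)\asymp(1+|\tau|)e^{-\pi|\tau|}$. The oscillating factor $Z_\eta$ is the feature of Logmoid that we exploit.

## 4 Logmoid approximation

### 4.1 A periodic network with missing harmonics

We place two neurons, mirror images of each other, in every cell of length $2\pi$. Their output weights are $c_+=1$ and $c_-=(-1)^p$. Define $(\eta_0,u_0,t_0)$ as follows.

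- For $p=3$, $\eta_0$ is the prescribed value, $u_0\in(0,\pi/4)$ solves $2\cot2u_0=\pi/\eta_0$, and $t_0=\pi/2-u_0$.
- For $p=4$, $(\eta_0,u_0,t_0)=(\pi\sqrt3/2,\ \pi/3,\ \pi/6)$.

**Proposition 2.** *For every large integer $q$ there is a triple $(\eta,u,t)$ such that, with $w=(u+2\pi q)/\eta$,*

$$\sum_{\kappa=\pm1}c_\kappa e^{-i\kappa tl}\,\widehat\psi_\eta(\kappa wl)=0,\qquad l=1,\dots,p-1.\tag{2}$$

*The triples tend to $(\eta_0,u_0,t_0)$ as $q\to\infty$, and $\eta=\eta_0$ if $p=3$.*

The second derivative of this periodic network therefore has no frequency in $0<|\xi|<p$. Small changes of the parameters can fill that gap with any prescribed signal.

**Proposition 3.** *Fix $p\in\{3,4\}$, $P\ge4$, $0<\delta<1$ and $B>0$. For large $N$, let $F$ range over the real $P$-periodic trigonometric polynomials with $\sup_{\mathbb R}|F|\le1$ and angular frequencies at most $(1-\delta)\pi pN/2$. There are networks $g_F$ of type $p$ with $N$ neurons such that*

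$$\max_{|x|\le1}|F(x)-g_F(x)|\le N^{-B}.$$

*Their parameters depend continuously on $F$ and are bounded by $N^C$, where $C=C(P,\delta,B)$.*

### 4.2 Approximation errors

Let $\omega$ be a concave modulus of continuity with $\omega(1)=1$, and let $r\ge0$ be an integer. Put

$$W^rH^\omega=\{f\in C^r[-1,1]:\ \|f\|\le1,\ \ \omega(f^{(r)},t)\le\omega(t)\text{ for all }t\},$$

with the topology of uniform convergence. A *continuous operator* assigns a network to each $f$ in this class, with parameters that depend continuously on $f$.

For $h>0$ let

$$\phi_0(x)=\tfrac12\,\omega\big(2\operatorname{dist}(x,h\mathbb Z)\big)\operatorname{sgn}\sin(\pi x/h).$$

Let $\phi_r$ be its $r$-th $2h$-periodic primitive with mean zero, and put $A_{r,\omega}(h)=\sup|\phi_r|$. In particular $A_{0,\omega}(h)=\frac12\omega(h)$. For $\omega(t)=t$ one has $A_{s-1,\omega}(h)=K_s(h/\pi)^s$, where

$$K_s=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(s+1)}}{(2k+1)^{s+1}}$$

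is Favard's constant. The following is our main theorem.

**Theorem 1.** *Let $p\in\{3,4\}$, $r\ge0$ and $\epsilon>0$. There are $N_0$ and $C$, independent of $\omega$, such that the following hold for $N\ge N_0$.*

*(i) There is a continuous operator $G_N$ into the networks of type $p$ with $N$ neurons, with parameters bounded by $N^C$, such that*

$$\|f-G_Nf\|\le(1+\epsilon)\,A_{r,\omega}\Big(\frac2{pN}\Big)\qquad\text{for all }f\in W^rH^\omega.$$

*(ii) Every continuous operator into these networks, with parameters of any size, has error at least $(1-\epsilon)A_{r,\omega}(2/(pN))$ for some $f\in W^rH^\omega$.*

**Corollary 1.** *Let $p\in\{3,4\}$ and $\epsilon>0$. For $N\ge N_0(\epsilon)$ and every $f\in C[-1,1]$, some network $g$ of type $p$ with $N$ neurons satisfies*

$$\|f-g\|\le(1+\epsilon)\,\omega\Big(f,\frac2{pN}\Big).$$

Taking $p=3$ and $N=2n+1$ gives the replacement for (1) announced in the introduction. The proofs are in Appendix C.

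These networks may use all values of $f$. The next theorem uses only the samples that occur in (1). We write $\omega_r$ for the $r$-th modulus of smoothness.

**Theorem 2.** *Let $p\in\{3,4\}$, $r\ge1$ and $\epsilon>0$. For $n\ge n_0(r,\epsilon)$ and every $f\in C[-1,1]$ there is a network $g$ of type $p$ with at most $(1+\epsilon)(2n+1)/p$ neurons, determined by the samples $f(k/n)$, such that*

$$g(k/n)=f(k/n)\quad(|k|\le n),\qquad\|f-g\|\le C_{r,\epsilon}\big(\omega_r(f,1/n)+n^{-r}\omega(f,1)\big).$$

*Conversely, if $N<(2n+1)/p$, the sample vectors that networks of type $p$ with $N$ neurons can interpolate form a set of measure zero.*

The error bound is always at most a constant multiple of $\omega(f,1/n)$. The proof is in Appendix D.

## 5 Learnable Logmoid units

Table 1 compares three ways of using $N$ neurons. Its first row is a lower bound for every $N$-dimensional linear space (Appendix C.3). The other rows are the exact asymptotics for continuous operators.

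**Table 1:** Worst-case uniform error, up to a factor $1+o(1)$.

| Hidden layer | $\lVert f'\rVert\le1$ | $\lVert f''\rVert\le1$ | $\lVert f^{(s)}\rVert\le1$ |
|---|---|---|---|
| Fixed, any activation | $\ge1/N$ | $\ge1/(2N^2)$ | $\ge K_s(2/(\pi N))^s$ |
| Trained, Logmoid-1 | $1/(3N)$ | $1/(18N^2)$ | $K_s(2/(3\pi N))^s$ |
| Trained, one $\alpha$ per neuron | $1/(4N)$ | $1/(32N^2)$ | $K_s(1/(2\pi N))^s$ |

One learnable $\alpha$ shared by the layer adds a single parameter. By Appendix C.3, this does not change the second row. Learning $\alpha$ separately in each neuron reduces the optimal error by the factor $(3/4)^s$. Our construction for that case has $\alpha$ near $e^{\pi\sqrt3}-1\approx230$, well above the values tested in the LAU paper.

## 6 Conclusions

A trained Logmoid layer approximates as well as an optimal linear space whose dimension equals its number of parameters. This determines the asymptotic Jackson constant of continuous Logmoid operators and the asymptotic number of neurons needed for interpolation.

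The results are asymptotic. We do not estimate $N_0$, and the exponent in our weight bound grows as $\epsilon\to0$. We also do not know whether a discontinuous choice of parameters can improve on Theorem 1.

## References

G. A. Anastassiou. Univariate hyperbolic tangent neural network approximation. *Math. Comput. Modelling*, 53:1111–1132, 2011.

Anonymous. LAU: A novel two-parameter learnable Logmoid activation unit. Manuscript under double-blind review.

R. Bi and W. Deng. Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation. *arXiv:2610.09338*, 2026.

P. Cardaliaguet and G. Euvrard. Approximation of a function and its derivative with a neural network. *Neural Networks*, 5:207–220, 1992.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

D. Costarelli and R. Spigler. Approximation results for neural network operators activated by sigmoidal functions. *Neural Networks*, 44:101–106, 2013.

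C. Deng, J. Hu, M. Rohatgi, J. Liu, and C. Ré. Constructing machine-precision neural networks with quasi-interpolants. *ICLR Workshop on AI and Partial Differential Equations*, 2026.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478, 1989.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. *arXiv:2608.19797*, 2026.

S. Goebbels. On sharpness of error bounds for single hidden layer feedforward neural networks. *arXiv:1811.05199*, 2018.

N. P. Korneichuk. Extremal values of functionals and best approximation on classes of periodic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 35:93–124, 1971.

N. P. Korneichuk. *Exact Constants in Approximation Theory*. Cambridge University Press, 1991.

J. Li, T. Mao, and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. *arXiv:2608.18520*, 2026.

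L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 6, 2024.

V. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.*, 13:79–103, 2000.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8:164–177, 1996.

H. N. Mhaskar and C. A. Micchelli. Degree of approximation by neural and translation networks with a single hidden layer. *Adv. Appl. Math.*, 16:151–183, 1995.

A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comput. System Sci.*, 45:20–48, 1992.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## A Proofs of Propositions 1 and 2

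### A.1 Proof of Proposition 1

Put $\Lambda(v)=\ln(1+\alpha\sigma(v-\eta))=\ln(1+e^{v+\eta})-\ln(1+e^{v-\eta})$. Then

$$\Lambda'(v)=\sigma(v+\eta)-\sigma(v-\eta),\qquad\psi_\eta=2\Lambda'+(v-\eta)\Lambda'',$$

which gives part 1.

The transform of $\sigma'$ is $\pi\tau/\sinh\pi\tau$, so that of $\Lambda'$ is $b(\tau)=2\pi\sin(\eta\tau)/\sinh\pi\tau$. Hence $\widehat\psi_\eta=b-\tau b'-i\eta\tau b=RZ_\eta$, which is part 2.

The function $Z_\eta(\tau)$ is bounded and smooth in $(\tau,\eta)$, with $Z_\eta(0)=\eta$. For $\tau\ne0$ we have $\operatorname{Im}Z_\eta=-\eta\sin\eta\tau$, so

$$\eta\le|Z_\eta|+|\gamma\sin\eta\tau|\le|Z_\eta|\,(1+|\gamma|/\eta).$$

Thus $Z_\eta$ has no real zero. Since $\gamma$ is bounded for $|\tau|\ge1$, part 3 follows.

For part 4, on $|\tau|\ge1$ the derivatives of $\gamma$ are bounded, $|R'|+|R''|\le CR$, and each $\eta$-derivative costs at most a factor $C|\tau|$. On $|\tau|\le1$ use compactness. ∎

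### A.2 Proof of Proposition 2

The function $e^{iu}-\lambda\sin u$ has no zero for $(u,\lambda)\in\mathbb R^2$. Let $\varphi(u,\lambda)$ be its continuous argument with $\varphi(0,\lambda)=0$. Then $\varphi(\pi,\lambda)=\pi$, and $\cot\varphi=\cot u-\lambda$ for $0<u<\pi$. Also

$$\nabla\varphi=\frac{(1,\ \sin^2u)}{|e^{iu}-\lambda\sin u|^2}.\tag{3}$$

Put $\lambda=\pi/\eta$ and $w=(u+2\pi q)/\eta$. By Proposition 1, an argument of $-\widehat\psi_\eta(wl)$ is

$$\varphi_l=\varphi\big(lu,\ \lambda\gamma(lw)/\pi\big).$$

As $q\to\infty$, this tends to $\varphi(lu,\lambda)$, locally uniformly in $u$ and $\lambda>0$. Since $\widehat\psi_\eta(-\tau)=\overline{\widehat\psi_\eta(\tau)}$, equation (2) holds if $\varphi_l=lt$ when $p=3$, and if $\varphi_l=\pi/2+lt$ when $p=4$.

**The case $p=3$.** Take $t=\varphi_1$. It remains to solve $\varphi_2-2\varphi_1=0$. Since $\lambda=2\cot2u_0=\cot u_0-\tan u_0$,

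$$\varphi(u_0,\lambda)=\pi/2-u_0,\qquad\varphi(2u_0,\lambda)=\pi-2u_0.$$

So $u_0$ solves the limiting equation. By (3), the derivative there is $2-2\cot^2u_0\ne0$. The intermediate value theorem gives exact solutions tending to $u_0$.

**The case $p=4$.** Take $t=\varphi_1-\pi/2$. It remains to solve

$$\varphi_2-2\varphi_1+\pi/2=0,\qquad\varphi_3-3\varphi_1+\pi=0.$$

At $(u,\lambda)=(\pi/3,2/\sqrt3)$ the limits of $\varphi_1,\varphi_2,\varphi_3$ are $2\pi/3$, $5\pi/6$ and $\pi$, so the limiting system holds. By (3), the gradients of these limits are $(1,\frac34)$, $(\frac23,\frac14)$ and $(3,0)$. The Jacobian determinant of the limiting system is

$$\det\begin{pmatrix}-4/3&-5/4\\0&-9/4\end{pmatrix}=3.$$

By Brouwer's theorem, a nondegenerate zero persists under uniformly small continuous perturbations. This gives the required solutions. ∎

## B Proof of Proposition 3

It suffices to treat $\delta<1/3$ and frequencies at most $(1-3\delta)\pi pN/2$. Put

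$$n=\lfloor(1-\delta)PN/4\rfloor,\qquad y=2\pi nx/P,\qquad q=\lceil Q\ln n\rceil,$$

where the constant $Q$ is chosen at the end. Take $\eta,u,t,w$ from Proposition 2, so that $w\sim(2\pi Q/\eta_0)\ln n$. All estimates below are for large $n$. In the variable $y$ the target is

$$F=\sum_{\xi\in\mathbb Z/n,\ |\xi|\le(1-\delta)p}F_\xi e^{i\xi y},\qquad\sum|F_\xi|^2\le1.$$

### B.1 The periodic model

Write a neuron of orientation $\kappa_\nu=\pm1$ as

$$g_\nu(y)=c_\nu w_\nu\,\ell_{\eta_\nu}\big(\kappa_\nu(y-t_\nu)/w_\nu-\eta_\nu\big).$$

Its free parameters are the first $p$ of $c_\nu,t_\nu,w_\nu,\eta_\nu$. For finitely many neurons, Proposition 1 and Poisson summation give

$$\sum_\nu\sum_{k\in\mathbb Z}g_\nu''(y-2\pi nk)=\frac1{2\pi n}\sum_{\xi\in\mathbb Z/n}S(\xi)e^{i\xi y},\qquad S(\xi)=\sum_\nu c_\nu e^{-it_\nu\xi}\,\widehat\psi_{\eta_\nu}(\kappa_\nu w_\nu\xi).\tag{4}$$

The *base configuration* $\Theta_0$ has $2n$ neurons, indexed by $0\le k<n$ and the orientation $\kappa=\pm1$. Their parameters are $(c_\kappa,\ 2\pi k+\kappa t,\ w,\ \eta)$.

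Let $\Xi=\{\xi\in\mathbb Z/n:0<|\xi|<p\}$. Let $E$ be the real Euclidean space of vectors $v\in\mathbb C^\Xi$ with $v_{-\xi}=\overline{v_\xi}$. For a parameter vector $\Theta$ define

$$\Psi(\Theta)=\big(S(\xi)/\widehat\psi_\eta(w\xi)\big)_{\xi\in\Xi}\in E.$$

Then $\Psi(\Theta_0)=0$. Indeed, the sum over the cells vanishes at non-integer $\xi$, and (2) covers the integers.

### B.2 A determinant

For $0\le\theta\le1$ and $|z|=1$ we define a $2p\times2p$ matrix $W(\theta,z)$ with rows indexed by $-p\le j<p$. In row $j$ put $\xi=\theta+j$, and put $s=1$ if $j\ge0$ and $s=-1$ otherwise. With $\mu=2\eta_0/\pi$, let

$$X_\kappa=z^\kappa e^{-i\kappa(t_0+u_0)\xi},\qquad Y_\kappa=z^{-\kappa}(1-i\kappa s\mu)\,e^{-i\kappa(t_0-u_0)\xi}.$$

For each $\kappa=\pm1$, the matrix contains the first $p$ of the columns

$$X_\kappa-Y_\kappa,\qquad\xi(X_\kappa-Y_\kappa),\qquad\pi s\xi(X_\kappa-Y_\kappa)+i\kappa\eta_0\xi(X_\kappa+Y_\kappa),\qquad\xi(X_\kappa+Y_\kappa).\tag{5}$$

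**Lemma 1.** *The function $\det W$ is not identically zero.*

*Proof.* It is a Laurent polynomial in $z$. We show that one of its coefficients is nonzero for some $\theta\in(0,1)$. In the coefficient matrices below, $X_\kappa$ and $Y_\kappa$ are evaluated at $z=1$. Put $\zeta=e^{2it_0}$. Then $Y_-/X_+$ equals $(1+is\mu)\zeta^j$ times a nonzero factor independent of $j$.

**The case $p=3$.** Up to a nonzero constant, the coefficient of $z^6$ is the determinant with columns

$$X_+,\quad\xi X_+,\quad s\xi X_+,\quad Y_-,\quad\xi Y_-,\quad s\xi Y_-.$$

Divide each row by $\xi X_+$. Invertible column operations give the columns

$$1,\quad s,\quad\zeta^j,\quad s\zeta^j,\quad1/\xi,\quad(1+is\mu)\zeta^j/\xi.$$

Since $\zeta\ne1$, the first four form a basis of the common kernel of the two functionals

$$v\mapsto\zeta v_j-(1+\zeta)v_{j+1}+v_{j+2},\qquad j=0,-3.$$

So the determinant is nonzero exactly when

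$$\det\begin{pmatrix}U(\theta)&(1+i\mu)V(\theta)\\U(\theta-3)&(1-i\mu)\zeta^{-3}V(\theta-3)\end{pmatrix}\ne0,$$

where

$$U(\theta)=\frac\zeta\theta-\frac{1+\zeta}{\theta+1}+\frac1{\theta+2},\qquad V(\theta)=\frac\zeta\theta-\frac{\zeta(1+\zeta)}{\theta+1}+\frac{\zeta^2}{\theta+2}.$$

Suppose this fails for all $\theta\in(0,1)$. Then the rational function $V/U$ is a nonzero constant multiple of its translate by $3$. Its finite set of zeros and poles is invariant under this translation, hence empty, so $V/U$ is constant. But its values at $0$ and $-2$ are $1$ and $\zeta^2$. These differ because $\pi/4<t_0<\pi/2$.

**The case $p=4$.** Constant invertible column operations turn (5) into

$$X_\kappa-Y_\kappa,\quad s\xi(X_\kappa-Y_\kappa),\quad\xi X_\kappa,\quad\xi Y_\kappa.$$

Take the coefficient of $z^4$ and divide each row by $\xi$. Up to order and signs, the columns become

$$X_+,\quad X_-,\quad Y_+,\quad Y_-,\quad sX_+,\quad sY_-,\quad X_+/\xi,\quad Y_-/\xi.$$

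Here $X_\pm=e^{\mp i\pi\xi/2}$ and $Y_\pm=2e^{\pm i\pi(\xi-2s)/6}$. Each of these four columns has equal entries in rows $j$ and $j-4$, for $0\le j\le3$. On the rows $0\le j\le3$ they form, up to column factors, a Vandermonde matrix with distinct nodes.

Subtracting row $j$ from row $j-4$ makes the matrix block triangular. Up to nonzero row and column factors, the other diagonal block has columns

$$1,\quad\zeta^j,\quad\rho_j,\quad\zeta^j\rho_j\qquad(0\le j\le3),\qquad\rho_j=\frac1{\theta+j-4}-\frac1{\theta+j}.$$

Its determinant is rational in $\theta$, so it suffices to show that it is nonzero for large $\theta$. Column operations replace $\rho_j$ by $(\rho_j-\rho_0)/(\rho_1-\rho_0)$, which tends to $j$ as $\theta\to\infty$. The limiting columns $1,\zeta^j,j,j\zeta^j$ form a nonsingular confluent Vandermonde matrix, since $\zeta=e^{i\pi/3}\ne1$. ∎

### B.3 The Jacobian has almost full rank

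**Lemma 2.** *Let $J=D\Psi(\Theta_0)$. Only $o(n)$ eigenvalues of $JJ^*$ are smaller than $1$.*

*Proof.* Complexification identifies $E\otimes\mathbb C$ with $\mathbb C^\Xi$ and preserves the eigenvalues. The columns of $J$ for cell $k$ are those for cell $0$, multiplied by $e^{-2\pi ik\xi}$. Hence $JJ^*$ is block diagonal with respect to $\xi\bmod1$. For $\theta\in\{1/n,\dots,(n-1)/n\}$ the block is $nJ_\theta J_\theta^*$. Here $J_\theta$ consists of the $2p$ columns of cell $0$ and the rows $\xi=\theta+j$, $-p\le j<p$.

Fix a small $\varrho>0$ and let $\varrho\le\theta\le1-\varrho$. Put $z=e^{-2\pi iq\theta}$, so that $e^{-i\eta w\xi}=ze^{-iu\xi}$. At $\tau=\kappa w\xi$ we have $\gamma(\tau)=\pi\kappa s+O(1/w)$ and $\gamma'(\tau)=O(w^{-2})$. Proposition 1 and the convergence of $(\eta,u,t)$ give, uniformly in $\theta$,

$$
\begin{aligned}
e^{-i\kappa t\xi}Z_\eta(\tau)&=\tfrac{i\pi\kappa s}2(X_\kappa-Y_\kappa)+o(1),\\
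e^{-i\kappa t\xi}\partial_\tau Z_\eta(\tau)&=\tfrac{i\pi\kappa s}2(-i\eta_0)(X_\kappa+Y_\kappa)+o(1),\\
w^{-1}\partial_\eta Z_\eta(\tau)&=\kappa\xi\eta_0^{-1}\partial_\tau Z_\eta(\tau)+o(1),\\
\partial_w\ln R(w\xi)&=-\pi s\xi+o(1).
\end{aligned}
$$

Differentiation in $c_\nu,t_\nu,w_\nu,\eta_\nu$ therefore produces the columns (5), in that order. More precisely,

$$J_\theta=D_1\big(W(\theta,z)+o(1)\big)D_2$$

with diagonal matrices $D_1,D_2$. The entries of $D_1$ are $i\pi s/(2Z_\eta(w\xi))$, and those of $D_2$ have modulus $1$ or $w$. Both have bounded inverses.

By Lemma 1, the real-analytic function $\det W$ vanishes only on a null set. So there is $c>0$ such that the closed set

$$\{\theta\le\varrho\}\cup\{\theta\ge1-\varrho\}\cup\{|\det W|\le c\}$$

has normalized measure at most $3\varrho$. Outside this set $\|J_\theta^{-1}\|$ is bounded, so all eigenvalues of $nJ_\theta J_\theta^*$ exceed $1$.

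The points $(k/n,e^{-2\pi iqk/n})$, $0\le k<n$, become equidistributed by Weyl's criterion. Indeed, for fixed integers $(a,b)\ne(0,0)$ we eventually have $0<|a-bq|<n$. Thus at most $(3\varrho+o(1))n$ blocks are exceptional. Each has size at most $2p$, and $\varrho$ is arbitrary. ∎

### B.4 Solving for the parameters

Let $E_0$ be spanned by the eigenvectors of $JJ^*$ with eigenvalue below $1$. Let $\Pi$ be the orthogonal projection onto $E_0$, and let $d=\dim E_0=o(n)$. We supply these missing directions with $d$ extra neurons.

For $0\le k<2pn$, the neuron with orientation $+1$ and parameters $(1,\pi k/p,w,\eta)$ contributes $e_k=(e^{-i\pi k\xi/p})_{\xi\in\Xi}$ to $\Psi$. Discrete orthogonality gives, for $v\in E$,

$$v=\sum_k\frac{\langle v,e_k\rangle}{2pn}\,e_k,\qquad\sum_k\frac{|\langle v,e_k\rangle|}{2pn}\le|v|.$$

As in the classical construction of an Auerbach basis, choose $d$ vectors $\Pi e_{k_i}$ that span the largest volume. By Cramer's rule, every $\Pi e_k$ is a combination of them with coefficients of modulus at most $1$. Hence for each $v$ there are real $h_i$ with

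$$|h_i|\le|v|,\qquad v-\sum_{i=1}^dh_ie_{k_i}\perp E_0.$$

This remainder has norm at most $Cn^{3/2}|v|$. By the definition of $E_0$, it has a preimage under $J$ of no larger norm.

Append the $d$ chosen neurons to $\Theta_0$ with output weight zero, and let only their output weights vary. We keep the notation $\Psi,\Theta_0$ for the enlarged system. Still $\Psi(\Theta_0)=0$, and now $D\Psi(\Theta_0)$ is onto $E$. Its minimal-norm right inverse $T$ satisfies $\|T\|\le n^2$.

On a small ball of fixed radius about $\Theta_0$, Proposition 1 bounds all second partial derivatives of each component of $\Psi$ by $Cw^2$. Mixed derivatives between different neurons vanish. Thus $\|D^2\Psi\|\le Cw^2\sqrt n\le n$ on that ball.

For $|h|\le2n^{-6}$, the map $H(h)=\Psi(\Theta_0+Th)-h$ therefore satisfies

$$H(0)=0,\qquad\|DH(h)\|\le n^5|h|\le\tfrac12.$$

Apply the contraction principle to $h\mapsto v-H(h)$. For every $v\in E$ with $|v|\le n^{-6}$ it gives $\Theta(v)$, continuous in $v$, such that

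$$\Psi(\Theta(v))=v,\qquad|\Theta(v)-\Theta_0|\le2n^{-4}.\tag{6}$$

### B.5 The finite network

Put

$$M=n^8e^{\pi p(1-\delta)w},\qquad v_\xi=-\frac{2\pi n\,\xi^2F_\xi}{M\,\widehat\psi_\eta(w\xi)}.$$

By Proposition 1, $|v|\le Cn^{-7}\le n^{-6}$. Take the parameters (6) and multiply all output weights by $M$. The resulting function, which is $M$ times (4), has the same Fourier coefficients as $d^2F/dy^2$ on $\Xi$.

There are at most $3n$ neurons per period, with $|c_\nu|\le2$ and $|w_\nu-w|\le1$. So the frequencies $|\xi|\ge p$ contribute at most

$$CM\sum_{\xi\in\mathbb Z/n,\ |\xi|\ge p}(1+w|\xi|)e^{-\pi(w-1)|\xi|}\le CMnw\,e^{-\pi pw}\le n^{10}e^{-\pi p\delta w}.$$

The interval $|x|\le1$ corresponds to $|y|\le2\pi n/P$. Keep only the periodic copies of neurons whose *unperturbed* centres lie within $\sqrt n$ of this interval. This choice does not depend on $F$. Since $P\ge4$, each extra neuron is kept at most once. The number kept is at most

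$$4n/P+O(\sqrt n)+d\le N-3.$$

On the interval, the second derivatives of the discarded copies sum to at most $CMne^{-\sqrt n/(4w)}$ in modulus. This is smaller than every negative power of $n$.

Let $\tilde g$ be the sum of the kept neurons, including the factor $M$. On the interval, the second $y$-derivative of $F-\tilde g$ differs from a constant by at most $2n^{10}e^{-\pi p\delta w}$. If $\mathcal Q$ is the quadratic Taylor polynomial of $F-\tilde g$ at $0$, then

$$\max_{|x|\le1}|F-\tilde g-\mathcal Q|\le Cn^{12}e^{-\pi p\delta w}.$$

Choose $Q$ so that this is at most $N^{-B}/2$.

The coefficients of $\mathcal Q$ are continuous in $F$ and polynomially bounded in $N$. We have $\ell_\eta(1)>0$, $\ell_\eta'(0)>0$ and $\ell_\eta''(0)>0$. Moreover, on $[-1,1]$,

$$\frac{\ell_\eta(ax)-\ell_\eta(-ax)}{2a\ell_\eta'(0)}=x+O(a^2),\qquad\frac{\ell_\eta(ax)+\ell_\eta(-ax)}{a^2\ell_\eta''(0)}=x^2+O(a^2).$$

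Take $a=N^{-C'}$ with $C'$ large. Then the three neurons $\ell_\eta(1)$ and $\ell_\eta(\pm ax)$ approximate $\mathcal Q$ within $N^{-B}/2$, with output weights linear in $\mathcal Q$. Add them to $\tilde g$ and pad with zero neurons. All parameters are continuous in $F$ and polynomially bounded. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Korneichuk's theorem

We use the following result (Korneichuk, 1971; 1991, Chapter 7).

> Let $\tilde\omega$ be a concave modulus of continuity. Let $\tilde f\in C^r(\mathbb R)$ be $P$-periodic with $\omega(\tilde f^{(r)},t)\le\tilde\omega(t)$ for all $t$. Then its best uniform approximation by $P$-periodic trigonometric polynomials of degree less than $m$ has error at most $A_{r,\tilde\omega}(P/(2m))$.

We also need two elementary estimates:

$$c_rh^r\omega(h)\le A_{r,\omega}(h)\le h^r\omega(h),\tag{7}$$

$$\big|h^{-r}A_{r,\omega}(h)-\tilde h^{-r}A_{r,\tilde\omega}(\tilde h)\big|\le\max_{0\le x\le1}|\omega(hx)-\tilde\omega(\tilde hx)|.\tag{8}$$

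To prove them, rescale the half-period to $1$. On functions with $\phi(x+1)=-\phi(x)$, the mean-zero primitive is $-\frac12\int_x^{x+1}\phi$. This is a linear contraction, which gives (8) and the upper bound in (7). The lower bound follows by estimating the first Fourier coefficient, using $\omega(hx)\ge x\omega(h)$.

Concavity gives $\omega(h)\ge h$ for $h\le1$. It also gives $|\omega(\tilde hx)-\omega(hx)|\le|\tilde h/h-1|\,\omega(h)$ for $0\le x\le1$. Hence, if $\delta$ is small, $|\tilde h/h-1|\le2\delta$, and $\tilde\omega(t)$ is either $\omega(t)$ or $\omega(t)+\delta t$, then

$$A_{r,\tilde\omega}(\tilde h)=(1+O_r(\delta))A_{r,\omega}(h),\tag{9}$$

uniformly in $\omega$.

### C.2 The upper bound

Let $f\in W^rH^\omega$. Comparison with its Taylor polynomial at $0$ gives $\|f^{(j)}\|\le C_r$ for $j\le r$. Extend $f$ beyond $\pm1$ by its Taylor polynomials of degree $r$ at those points. The extended $f^{(r)}$ still has modulus of continuity at most $\omega$.

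Fix a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For $L\ge2$ put $f_L(x)=\chi(x/L)f(x)$. The function $f_L-f$ is smooth. Since $|f^{(j)}|\le C_rL^{r-j}$ on $[-2L,2L]$, Leibniz' rule gives $|(f_L-f)^{(r+1)}|\le C_r/L$.

Given a small $\delta>0$, we can therefore fix $L=L(r,\delta)$ so that $f_L^{(r)}$ has modulus at most $\tilde\omega(t)=\omega(t)+\delta t$. Let $\tilde f$ be the periodization of $f_L$ with period $P=8L$. The supports of the copies have length at most $4L$ and are at least $4L$ apart, so $\tilde f^{(r)}$ obeys the same modulus bound. Also $\sup|\tilde f|\le C_1$ for a constant $C_1=C_1(r,\delta)$.

Let $F$ be the best approximation of $\tilde f$ of degree less than $m=\lfloor(1-\delta)pNP/4\rfloor$. Then $\sup|F|\le2C_1$, and its frequencies are at most $(1-\delta)\pi pN/2$. Apply Proposition 3 with $B=r+2$ and put

$$G_Nf=2C_1\,g_{F/(2C_1)}.$$

By Korneichuk's theorem, (7) and (9), for large $N$,

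$$\|f-G_Nf\|\le A_{r,\tilde\omega}\Big(\frac P{2m}\Big)+2C_1N^{-r-2}\le(1+O_r(\delta))\,A_{r,\omega}\Big(\frac2{pN}\Big).$$

The threshold for $N$ does not depend on $\omega$.

The class is compact in $C^r[-1,1]$, so uniform convergence within it implies convergence in $C^r$. Hence $f\mapsto\tilde f$ is continuous. The best trigonometric approximation is unique, and therefore continuous. Thus $G_N$ is a continuous operator, and taking $\delta$ small proves (i).

### C.3 The lower bound

Consider any method with $D$ continuously chosen real parameters. Put $m=\lfloor D/2\rfloor+1$, $h=1/m$ and $A=A_{r,\omega}(h)$.

Let $\mathcal X$ be the space of $2$-periodic $C^r$ functions such that $f^{(r)}=d_k\phi_0$ on each cell $[kh,(k+1)h]$, with constants $d_k$. It has dimension $2m>D$. (For $r\ge1$, the $d_k$ obey one linear constraint and there is one constant of integration.)

We claim that $|d_k|\le\|f\|/A$. Otherwise we can scale $f$ so that $d_k=1$ and $\|f\|<A$. Then $\phi_r-f$ changes sign at least $2m$ times per period. By Rolle's theorem, so does $\phi_0-f^{(r)}$. But this function vanishes on one of the $2m$ cells and changes sign inside none of them, which is a contradiction.

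If all $|d_k|\le1$, then $f^{(r)}$ has modulus at most $\omega$. For two points in one cell this follows from subadditivity. For points $x,x'$ in different cells, at distances $a,a'$ from $h\mathbb Z$, concavity gives

$$|f^{(r)}(x)-f^{(r)}(x')|\le\tfrac12\omega(2a)+\tfrac12\omega(2a')\le\omega(a+a')\le\omega(|x-x'|).$$

Since $A\le1$, the ball of radius $A$ in $\mathcal X$ lies in $W^rH^\omega$. By the Borsuk–Ulam theorem, some $f$ on its boundary receives the same parameters as $-f$. One of the two errors is then at least $A$. Taking $D=pN$ and using (9) proves (ii). ∎

A ball of radius $A$ in a subspace of dimension greater than $N$ has Kolmogorov $N$-width $A$ (Pinkus, 1985, Chapter II). Taking $D=N$ thus gives the first row of Table 1.

### C.4 Proof of Corollary 1

Constants are represented exactly by one neuron, so assume that $f$ is not constant. Put $h=2/(pN)$. The least concave majorant $\omega^*$ of $\omega(f,\cdot)$ is a modulus of continuity, and subadditivity gives $\omega^*(t)\le(1+t/h)\omega(f,h)$.

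Apply Theorem 1 to $(f-f(0))/\omega^*(1)$, with $r=0$, modulus $\omega^*/\omega^*(1)$, tolerance $\epsilon/2$ and $N-1$ neurons. Rescale and add the constant $f(0)$. The error is at most

$$\Big(1+\frac\epsilon2\Big)\frac12\,\omega^*\Big(\frac{Nh}{N-1}\Big)\le\Big(1+\frac\epsilon2\Big)\frac{2N-1}{2N-2}\,\omega(f,h).$$

For large $N$ this is at most $(1+\epsilon)\omega(f,h)$. ∎

## D Proof of Theorem 2

**A trigonometric interpolant.** Choose $\lambda_0,\dots,\lambda_r$ with $\sum_j\lambda_j(-j)^i=1$ for $0\le i\le r$. Use the classical reflection formula

$$\tilde f(\pm(1+x))=\chi(x)\sum_{j=0}^r\lambda_jf(\pm(1-jx)),\qquad0\le x\le1,$$

where $\chi$ is smooth, equals $1$ near $0$, and vanishes for $x\ge1/(2r)$. Put $\tilde f=f$ on $[-1,1]$ and continue with period $4$. This extension is linear and bounded in both $C$ and $C^r$. Its values on $\mathbb Z/n$ depend only on the given samples.

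Fix a small $\delta>0$. Take a real even Schwartz function $K$ such that $\widehat K$ is supported in $[-\pi(1+\delta),\pi(1+\delta)]$ and $\sum_j\widehat K(\cdot+2\pi j)=1$. Put

$$I_nf(x)=\sum_{k\in\mathbb Z}\tilde f(k/n)K(nx-k).$$

By Poisson summation, $I_nf$ is a $4$-periodic trigonometric polynomial with frequencies at most $\pi(1+\delta)n$, and it interpolates the samples. Regarded as a map from sample vectors with the maximum norm to $C_b(\mathbb R)$, $I_n$ has norm at most $C_0=C_0(r,\delta)$.

The translates of $K$ reproduce polynomials, because $\widehat K=1$ near $0$ and $\widehat K=0$ near the other points of $2\pi\mathbb Z$. Taylor's formula then gives $\|f-I_nf\|\le Cn^{-r}\|f\|_{C^r}$ for $f\in C^r[-1,1]$.

For continuous $f$ there is $f_1\in C^r[-1,1]$ with $\|f-f_1\|+n^{-r}\|f_1^{(r)}\|\le C_r\omega_r(f,1/n)$ (DeVore & Lorentz, 1993, Chapter 6). Since $\|f_1\|_{C^r}\le C_r(\|f_1\|+\|f_1^{(r)}\|)$, it follows that

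$$\|f-I_nf\|\le C\big(\omega_r(f,1/n)+n^{-r}\|f\|\big).\tag{10}$$

**Exact interpolation by a network.** At the cost of one constant neuron, assume $f(0)=0$. Then $\|f\|\le\omega(f,1)$. If all samples vanish, take $g=0$ and use (10). Otherwise rescale so that the sample vector $v$ has $|v|_\infty=1$. In particular $\omega(f,1)\ge1$.

Apply Proposition 3 with

$$P=4,\qquad B=r+1,\qquad N=\Big\lceil\frac{2(1+\delta)n}{(1-\delta)p}\Big\rceil$$

to $I_nz/(2C_0)$, for sample vectors $z$ with $|z|_\infty\le2$. After multiplying by $2C_0$ we obtain networks $g[z]$, continuous in $z$, with $\|g[z]-I_nz\|\le n^{-r}$.

Since $I_nz$ interpolates $z$, the continuous map

$$z\longmapsto v+z-\big(g[z](k/n)\big)_{|k|\le n}$$

sends the cube $|z-v|_\infty\le n^{-r}$ into itself. By Brouwer's theorem it has a fixed point $z$. The network $g[z]$ interpolates $v$, and

$$\|f-g[z]\|\le\|f-I_nf\|+(C_0+1)n^{-r}.$$

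Together with (10), this gives the stated error bound. For small $\delta$ and large $n$ we have $N+1\le(1+\epsilon)(2n+1)/p$.

**The converse.** The map from parameters to sample vectors is smooth on an open subset of $\mathbb R^{pN}$. If $pN<2n+1$, its image in $\mathbb R^{2n+1}$ has measure zero. ∎
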